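# A Short Proof of Consistency for Loss-Sensitive Adversarial Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edraki and Qi proved that, at a fixed point of Loss-Sensitive Adversarial Learning (LSAL), real and generated samples have the same joint distribution with their latent vectors. Their theorem assumes that two Radon–Nikodym derivatives are Lipschitz. We give a short direct proof that uses no densities. One chain of inequalities shows that the two distributions give the same mean to every bounded Lipschitz function, and truncated distance functions then identify them. For metric margins, this also shows that the Lipschitz assumption can be deleted from the theorem.

**Keywords:** Regularized GAN, Distributional consistency, Manifold margin, Moment matching.

## 1 Introduction

A Generative Adversarial Net (GAN) [7] is trained through a game, so the first thing to ask of it is whether an equilibrium reproduces the data distribution. For the LSAL model of Edraki and Qi [6], the game has three players: a loss function, a generator, and a pullback mapping from samples to latent vectors. Their main result [6, Theorem 1] answers the question affirmatively under a Lipschitz assumption on two densities.

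Their proof looks for one loss function that would expose a mismatch between the distributions. It builds this function from the positive part of a difference of Radon–Nikodym derivatives, and rescales it to fit under the margin. A computation of its objective value then gives, by contradiction, an inequality between the derivatives. A separate lemma turns that inequality into equality of the distributions.

We observe that no such function has to be constructed. The fixed-point conditions constrain all Lipschitz losses at once, including the truncated distance to any closed set, and these distances already determine the distribution. The derivatives, the assumption on them, the contradiction and the auxiliary lemma all drop out. What remains is one chain of inequalities and one monotone limit.

## 2 Related work

Qi [10] introduced the loss-sensitive GAN and the family of cost functions used below, and proved consistency for Lipschitz densities. Edraki and Qi [6] extended this analysis to the joint space of samples and latent vectors. Theirs is the only earlier proof of the LSAL theorem that we know of. We keep two of its ideas: comparing both mappings with an independent pair of sample and latent vector, and noting that the cost is linear on losses of small Lipschitz constant.

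Identifying a distribution through the means of Lipschitz functions is classical [3, Theorem 1.2], and our Step 2 writes out that standard argument. The same principle underlies the Wasserstein GAN [1] and the moment-matching analyses of Liu et al. [9] and Zhang et al. [11]. Our contribution is to reduce the LSAL theorem directly to it, with no use of transport duality or a minimax theorem.

For different objectives, Jolicoeur-Martineau [8] separates distributions with a small multiple of the indicator of the set where one density exceeds the other, and Zhou et al. [12] analyze critics with a penalized Lipschitz constant. Adversarial matching of joint distributions, and the resulting invertibility of the generator, are due to Donahue et al. [4] and Dumoulin et al. [5].

## 3 The Formulation

### 3.1 Loss Functions and Margins

Let the data space $(\mathcal X,\Delta_x)$ and the latent space $(\mathcal Z,\Delta_z)$ be separable metric spaces. The experiments in [6] use the $L_1$ distance on both; margins that are not metrics are treated in Section 4.2. All measures and functions are Borel. For weights $\mu,\nu>0$, the combined margin is the metric

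$$
d\big((x,z),(x',z')\big)=\mu\,\Delta_x(x,x')+\nu\,\Delta_z(z,z')
$$

on $\Omega=\mathcal X\times\mathcal Z$. A loss is a function $L:\Omega\to\mathbb R$. We call $h:\Omega\to[0,1]$ a *test loss* if

$$
|h(w)-h(w')|\le d(w,w')\qquad\text{for all }w,w'\in\Omega .
$$

### 3.2 Learning Objectives

Let $\mathbf x\sim P_X$ and $\mathbf z\sim P_Z$ be independent. Let $C$ be any cost function with $C[a]\ge a$ for all real $a$ and $C[a]=a$ for $a\ge0$. Given a generator $G^*:\mathcal Z\to\mathcal X$ and a pullback mapping $Q^*:\mathcal X\to\mathcal Z$, write

$$
U=(\mathbf x,Q^*(\mathbf x)),\qquad V=(G^*(\mathbf z),\mathbf z)
$$

for the real and the generated pair. The triple $(L^*,G^*,Q^*)$ is a *fixed point* of LSAL if

- **(I)** $L^*$ minimizes $\mathcal S(L)=\mathbb E\,C\big[d(U,V)+L(U)-L(V)\big]$;
- **(II)** $G^*$ minimizes $\mathbb E\,L^*(G(\mathbf z),\mathbf z)$ over $G$;
- **(III)** $Q^*$ maximizes $\mathbb E\,L^*(\mathbf x,Q(\mathbf x))$ over $Q$.

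As in the analysis of [6], these problems are not confined to a fixed network architecture. The only competitors we need are test losses in (I) and constant maps in (II) and (III). We take $d(U,V)$, $L^*(U)$, $L^*(V)$ and $L^*(\mathbf x,\mathbf z)$ to be integrable. This is implicit in [6], whose proof adds and subtracts these four expectations (see also Section 4.2).

## 4 Theoretical Justification

### 4.1 Main Result on Consistency

Let $P_{QX}$ and $P_{GZ}$ be the distributions of $U$ and $V$. Let $f_{QX}$ and $f_{GZ}$ be their densities with respect to $P_{GQ}=P_{QX}+P_{GZ}$. Assumption 1 of [6] asks that both densities be Lipschitz. The following is Theorem 1 of [6] with that assumption removed.

**Theorem 1.** *At every fixed point of LSAL, $P_{QX}=P_{GZ}$. Consequently $f_{QX}=f_{GZ}=\frac12$ holds $P_{GQ}$-almost everywhere.*

*Proof.* **Step 1: every test loss has the same mean at $U$ and at $V$.** Comparing $Q^*$ and $G^*$ with constant maps gives

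$$
\mathbb E L^*(U)\ge\mathbb E L^*(\mathbf x,z')\quad\text{and}\quad \mathbb E L^*(x',\mathbf z)\ge\mathbb E L^*(V)
$$

for all $z'\in\mathcal Z$ and $x'\in\mathcal X$. Averaging over $z'\sim P_Z$ and $x'\sim P_X$, we get $\mathbb E L^*(U)\ge\mathbb E L^*(\mathbf x,\mathbf z)\ge\mathbb E L^*(V)$ by Fubini's theorem.

For a test loss $h$, the argument $d(U,V)+h(U)-h(V)$ of $C$ is nonnegative. Hence

$$
\begin{aligned}
\mathbb E h(U)-\mathbb E h(V)
&=\mathcal S(h)-\mathbb E\,d(U,V) &&\text{since } C[a]=a \text{ for } a\ge0,\\
&\ge\mathcal S(L^*)-\mathbb E\,d(U,V) &&\text{by (I)},\\
&\ge\mathbb E L^*(U)-\mathbb E L^*(V) &&\text{since } C[a]\ge a,\\
&\ge0 .
\end{aligned}
$$

As $1-h$ is also a test loss, the reverse inequality holds too, so

$$
\mathbb E h(U)=\mathbb E h(V). \tag{1}
$$

**Step 2: truncated distances identify the distributions.** Let $F\subseteq\Omega$ be closed and nonempty. By the triangle inequality, $h_n(w)=\min\{1/n,\,d(w,F)\}$ is a test loss for each $n\ge1$. The functions $nh_n$ increase to the indicator of $\Omega\setminus F$. So (1) and monotone convergence give $P_{QX}(F)=P_{GZ}(F)$.

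Two probability measures that agree on a family closed under finite intersections agree on the $\sigma$-field it generates [2, Theorem 3.3]. The closed sets are such a family, so $P_{QX}=P_{GZ}$. Both measures therefore equal $\frac12P_{GQ}$, which is the claim about densities. $\square$

Taking first coordinates shows that $G^*(\mathbf z)$ has distribution $P_X$. Corollary 1 of [6] also follows without the Lipschitz assumption, by the argument of [4].

**Corollary 1.** *At every fixed point, $G^*(Q^*(\mathbf x))=\mathbf x$ and $Q^*(G^*(\mathbf z))=\mathbf z$ almost surely.*

*Proof.* The pair $V$ always lies in the Borel set $\{(x,z):x=G^*(z)\}$, so by Theorem 1 the pair $U$ lies in it almost surely. Likewise, $V$ lies almost surely in $\{(x,z):z=Q^*(x)\}$. $\square$

### 4.2 Scope of the Result

The proof above is complete as it stands. Since [6] leaves its setting partly informal, we add two remarks showing that the conventions of Section 3 lose nothing.

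**Margins that are not metrics.** Suppose that $d$ is only a nonnegative measurable dissimilarity. Impose Assumption 1 in the form that the proof in [6] uses: for some $K\ge1$, both densities satisfy $|f(w)-f(w')|\le K\,d(w,w')$. Truncating them to $[0,1]$ preserves this bound and changes them only on a null set. Then $f_{QX}/K$ and $f_{GZ}/K$ are test losses. Step 1 uses no metric axiom, so (1) applies to both. With $g=f_{QX}-f_{GZ}$, we obtain

$$
\int g^2\,dP_{GQ}=\mathbb E g(U)-\mathbb E g(V)=0 .
$$

Thus $P_{QX}=P_{GZ}$ under this reading as well.

**Integrability.** If $G$ and $Q$ range over all measurable maps, our integrability convention says only that the three optimal values are finite. Indeed, finiteness in (II) and (III) makes $L^*(V)$ and $L^*(U)$ integrable. Finiteness in (I), together with $C[a]\ge a$, then does the same for $d(U,V)$.

For each $z'$ we have $L^*(\mathbf x,z')\le L^*(U)$ almost surely, since otherwise resetting $Q^*$ to $z'$ where this fails would improve (III). Symmetrically, $L^*(x',\mathbf z)\ge L^*(V)$ almost surely for each $x'$. Tonelli's theorem, applied to the exceptional sets, gives $L^*(V)\le L^*(\mathbf x,\mathbf z)\le L^*(U)$ almost surely. So $L^*(\mathbf x,\mathbf z)$ is integrable too.

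## 5 Conclusion

At a fixed point of LSAL, every test loss has the same mean on real and generated pairs, and this forces the two distributions to coincide. The argument covers every cost function allowed by Edraki and Qi. For metric margins it needs no regularity of the distributions, because the margin itself supplies the Lipschitz functions that the proof requires.
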